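# Budgeted Maximum Coverage with Overlapping Costs: A Conditionally Tight Approximation Exponent for Every VC Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A listserv can be monitored by tracking some of its users and reading every thread they post to. Curtis, Pemmaraju and Polgreen modeled the choice of these users as *Budgeted Maximization with Overlapping Costs (BMOC)*, in which both reward and cost are coverage functions. They asked whether BMOC has an $O(n^\alpha)$-approximation for some $\alpha<1$, and whether it is strictly harder than budgeted maximum coverage.

We determine the approximation exponent of BMOC in terms of the VC dimension $d$ of the sets that define the cost. For all fixed $d\ge1$ and $\varepsilon>0$, a greedy algorithm with recursive look-ahead gives an $O(n^{1-1/d+\varepsilon})$-approximation in polynomial time, where $n$ is the number of users. It never exceeds the budget and works for every monotone submodular reward. For $d\ge2$, no polynomial-time $O(n^{1-1/d-\varepsilon})$-approximation exists unless NP has randomized subexponential-time algorithms. Under the same assumption, a hereditary class of cost graphs admits an $O(n^\alpha)$-approximation with $\alpha<1$ if and only if it omits at least one bipartite graph. Assuming only $\mathrm{NP}\not\subseteq\mathrm{BPP}$, BMOC is hard within a polynomial factor even when any two users share at most one costly thread. On planar and other fixed-minor-free cost graphs, the same algorithm achieves a constant factor.

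## 1 Introduction

The Emerging Infections Network runs a listserv on which infectious disease specialists discuss unusual cases and treatments. A few threads are early signs of a public health problem, and most are not. Curtis, Pemmaraju and Polgreen [8] proposed to find the important threads by tracking a set $S$ of "bellwether" users. The reward $r(S)$ counts the important threads in which these users participate, and the cost $c(S)$ counts the unimportant ones. Given a set $U$ of $n$ users and a budget $B$, the BMOC problem is

$$\max_{S\subseteq U}\ r(S)\quad\text{s.t.}\quad c(S)\le B.$$

With additive costs this is budgeted maximum coverage, which has a $(1-1/e)$-approximation [15]. In BMOC, a thread shared by several chosen users is paid for only once. Curtis et al. showed that this defeats the usual greedy algorithm, and they gave a reduction from densest $k$-subgraph. They recovered a constant factor under an *overlap condition*, which compares the overlaps in reward and cost along a run of the algorithm. They left open both an $O(n^\alpha)$-approximation and a hardness result separating BMOC from the additive case.

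Later work has addressed several neighboring problems. Iyer and Bilmes [13] study general submodular costs. When the budget must be respected, their worst-case ratio is linear in $n$. To obtain a constant fraction of the reward they overspend by a factor $\tilde O(\sqrt n)$. Covering all important threads at minimum cost is Red-Blue Set Cover, for which Chlamtáč, Makarychev and Vakilian [7] give an $\tilde O(n^{1/3})$-approximation. Guarantees on cost do not directly give guarantees on reward within the budget, because discarding most of a solution may save almost nothing.

With additive rewards, BMOC becomes set-union knapsack [11], whose unweighted form is densest $k$-subhypergraph [6]. An approximation for this case gives one for maximum balanced biclique. Manurangsi's result for that problem [16] therefore rules out a ratio of $n^{1-\varepsilon}$ on unrestricted instances, assuming the Small Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

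This leaves the question of which cost structures permit an $O(n^\alpha)$-approximation, and with what $\alpha$. We answer it with a condition on the costs alone.

### 1.1 Results

Let $d$ be the VC dimension of the family containing, for each user, the set of unimportant threads of that user.

* We give a polynomial-time $O(n^{1-1/d+\varepsilon})$-approximation for fixed $d$ and $\varepsilon$ (Theorem 3.1). More generally, on any instance the algorithm comes within $O(|S|^{1-1/d+\varepsilon})$ of every feasible set $S$ whose own dimension is at most $d$.
* The exponent $1-1/d$ is optimal unless NP has randomized subexponential-time algorithms. This holds even for additive rewards, so it also settles the exponent for set-union knapsack and densest $k$-subhypergraph. Under the weaker assumption $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the guarantee in terms of $|S|$ is optimal, and BMOC is polynomially hard already at $d=2$ (Theorem 4.1).
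* Forbidding any one induced subgraph in the cost graph yields a ratio $O(n^\alpha)$ with $\alpha<1$ (Corollary 4.1). Forbidding a fixed minor yields a constant ratio (Theorem 3.2).

For the ratio in terms of $n$, we prove optimality only under the stronger assumption. The running time is $n^{O(2^d/\varepsilon)}$ times a polynomial in the input size, and we make no claim of practicality.

The algorithm rests on the fact that a solution of small dimension has a shallow spanning tree in which each user adds little cost to its parent. We build this tree with Haussler's packing theorem [12], in the spirit of the spanning trees of low crossing number of Chazelle and Welzl [5]. We search for it with the recursive greedy method for Steiner problems [3, 4], using the final comparison step of Khuller et al. [15]. The strict budget needs a further idea, since the root alone may use almost all of it. We show that paying in advance for a constant number of users leaves enough room.

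The lower bound starts from a theorem of Khot and Saket [14] and uses a randomized product in the style of Berman and Schnitger [2]. We scatter the product over many copies of each thread, which reduces the dimension to at most $d$ while preserving the right gap.

## 2 The Reward-Cost Model

The input is a bipartite user-thread graph $G=(U,T,E)$ and a budget $B\ge0$. Thread $t$ has weight $w(t)$ and is important with probability $p(t)$. Its *cost weight* is $\bar w(t)=(1-p(t))w(t)$. Let $T^-$ be the set of threads of positive cost weight. The *cost graph* is the subgraph induced by $U\cup T^-$. Writing $N^-(S)$ for the neighbors of $S$ in $T^-$, we have

$$r(S)=\sum_{t\in N(S)}p(t)w(t),\qquad c(S)=\bar w(N^-(S)).$$

A set $S$ is *feasible* if $c(S)\le B$. An $\alpha$-approximation returns a feasible set of reward at least $OPT/\alpha$.

Our algorithm uses only that $r$ is monotone, submodular and efficiently computable, with $r(\emptyset)=0$. We write $r(R,Q)=r(R\cup Q)-r(R)$. Our hard instances have $p(t)\in\{0,1\}$ and $w(t)=1$.

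### 2.1 The Dimension of a Set of Users

A set $S\subseteq U$ *shatters* $Y\subseteq T^-$ if every subset of $Y$ equals $N^-(u)\cap Y$ for some $u\in S$. The *dimension* of $S$ is the largest size of a set that it shatters. The dimension of an instance is that of $U$.

For example, suppose any two users share fewer than $d$ threads of $T^-$. Then the dimension is at most $d$, since shattering $d+1$ threads requires one user who participates in all of them and another who participates in exactly $d$. Small dimension also permits very large overlaps. If threads are points in the plane and each user participates in those within some disk, the dimension is at most 3.

We use two standard facts about a set $S$ of dimension at most $d$.

**Fact 2.1** (Haussler [12]). *Fix a probability measure on $T^-$ and $0<\delta\le1$. Suppose $P\subseteq S$ and $N^-(u)\,\triangle\,N^-(v)$ has measure greater than $\delta$ for all distinct $u,v\in P$. Then $|P|\le C_d\,\delta^{-d}$, where $C_d=e(d+1)(2e)^d$.*

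**Fact 2.2** (Assouad [1], Sauer [17]). *The family $\{N(t)\cap S:t\in T^-\}$ has VC dimension less than $2^{d+1}$. Consequently, if $|S|=k\ge2$, it has at most $k^{2^{d+1}}$ distinct members.*

## 3 A Look-Ahead Greedy Algorithm for BMOC

For a set $A$ of users whose threads are paid for in advance, define

$$\rho_A(p,v)=c(A\cup\{p,v\})-c(A\cup\{p\}).$$

A *tree* is a rooted tree whose nodes are labeled by users. When applying $r$ or $c$, we identify a tree with its set of labels. The edge from a parent $p$ to a child $v$ has length $\rho_A(p,v)$. Adding the nodes from the top down shows that a tree $F$ with root $u$ satisfies

$$c(A\cup F)\le c(A\cup\{u\})+\operatorname{length}(F).\tag{3.1}$$

Given $A$ and $u$ with $b=B-c(A\cup\{u\})\ge0$, we round lengths to integers. The *price* $\pi(p,v)$ is the least positive integer $j$ with $\rho_A(p,v)\le jb/(2n)$, or $\infty$ if there is none. The price of a tree is the sum of its edge prices. By (3.1), every tree with root $u$ and price at most $2n$ is feasible.

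Algorithm 1 searches for such a tree greedily, treating whole subtrees as its candidates.

**Algorithm 1** Look-Ahead Greedy Algorithm for BMOC

```
LookAhead(h, ℓ)
  Best ← ∅
  for all A ⊆ U with |A| ≤ ℓ and all u ∈ U with c(A ∪ {u}) ≤ B do
      compute the prices π determined by A and u
      Q ← Grow(u, h, 2n, ∅)
      if r(Q) > r(Best) then Best ← Q
  return Best

Grow(p, i, q, R)
  if i = 0 or q = 0 then return {p}
  Q ← {p};  spent ← 0
  while spent < q do
      for all v ∈ U and integers q' ≥ 0 with π(p,v) + q' ≤ q do
          Z(v,q') ← Grow(v, i−1, q', R ∪ Q)
      pick (v,q') maximizing r(R ∪ Q, Z(v,q')) / (π(p,v) + q')
      Q' ← Q;  Q'' ← {p} ∪ Z(v,q')
      Q ← Q' ∪ Q'';  spent ← spent + π(p,v) + q'
  return whichever of Q', Q'' has the larger r(R, ·)
```

A candidate always exists, since $\pi(p,p)=1$. Each call to Grow makes at most $4n^3$ direct recursive calls. Thus LookAhead uses $(2n)^{O(h+\ell)}$ evaluations of $r$ and $c$.

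**Lemma 3.1.** *$\mathrm{Grow}(p,i,q,R)$ returns the label set $Q$ of a tree with root $p$, depth at most $i$ and price at most $q$. For every such tree $F$, we have $r(R,Q)\ge4^{-i}r(R,F)$.*

*Proof.* We use induction on $i$. If $i=0$ or $q=0$, the only such tree is a single node. Otherwise $Q'$ comes from a tree of price less than $q$, and $Q''$ from one of price at most $q$. This proves the first claim.

Write $f=r(R,\cdot)$, let $Q^*$ be the final value of $Q$, and put $D=f(F)-f(Q^*)$. We claim that $f(Q^*)\ge4^{1-i}D$. This is clear if $D\le0$, so assume $D>0$.

Let $F_1,F_2,\dots$ be the subtrees of $F$ at the children of its root. Let $q_j$ be the price of $F_j$ together with its edge to the root, so that $\sum_jq_j\le q$. In every iteration, submodularity and monotonicity give

$$\sum_j r(R\cup Q,F_j)\ \ge\ f(F\cup Q)-f(Q)\ \ge\ D.$$

Hence some $j$ has $r(R\cup Q,F_j)/q_j\ge D/q$. By induction, the chosen candidate has ratio at least $4^{1-i}D/q$. The loop spends at least $q$, which proves the claim.

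It follows that $f(Q^*)\ge f(F)/(1+4^{i-1})\ge 2\cdot4^{-i}f(F)$. Finally, $f(Q')+f(Q'')\ge f(Q^*)$. ∎

### 3.1 Making Room in the Budget

Fix a feasible set $S=\{u_1,\dots,u_k\}$ with $r(S)>0$. Give user $u_i$ the *share*

$$\mu(u_i)=r(\{u_1,\dots,u_{i-1}\},\{u_i\})/r(S).$$

The shares form a probability distribution on $S$. By submodularity,

$$r(F)\ge\mu(F)\,r(S)\qquad\text{for all }F\subseteq S.\tag{3.2}$$

Call a thread of $T^-$ *$\eta$-crowded* if the users of $S$ who do not participate in it have total share less than $\eta$. For $A\subseteq S$, put

$$X=N^-(S)\setminus N^-(A),\qquad W=\bar w(X).$$

For $p,v\in S$, the length $\rho_A(p,v)$ is the weight of the threads of $X$ that contain $v$ but not $p$. A *spanning tree* of $S'\subseteq S$ is a tree with exactly one node for each user of $S'$.

**Lemma 3.2.** *Let $0<\eta\le1\le\lambda$. Suppose there is a set $A\subseteq S$ of at most $\ell$ users such that*

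1. *$N^-(A)$ contains every $\eta$-crowded thread, and*
2. *every nonempty $S'\subseteq S$ has a spanning tree of depth at most $h$ and length at most $\lambda W$.*

*Then $\mathrm{LookAhead}(h,\ell)$ returns a feasible set of reward at least $\eta^2r(S)/(18\lambda4^h)$.*

*Proof.* Feasibility follows from Lemma 3.1 and (3.1). The algorithm tries the pair $(A,u)$ for every $u\in S$. If $W=0$, every edge in the spanning tree of $S$ has price 1, and Lemma 3.1 finishes the proof. So assume $W>0$.

For $u\in S$ let $s(u)=\bar w(X\setminus N^-(u))$. Then

$$B-c(A\cup\{u\})\ \ge\ c(S)-c(A\cup\{u\})\ =\ s(u).$$

No thread of $X$ is crowded, so $\sum_u\mu(u)s(u)\ge\eta W$. Since $s(u)\le W$, the set

$$S'=\{u\in S:s(u)\ge\eta W/2\}$$

has share at least $\eta/2$.

Take the spanning tree of $S'$ given by condition 2. Walk around it, traversing every edge twice, and cut the walk into intervals of length $\eta W/4$. There are at most $1+8\lambda/\eta\le9\lambda/\eta$ intervals. Group the nodes according to the interval in which they are first visited. Some group has share at least $\eta^2/(18\lambda)$.

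The part of the walk between the first and last of this group's first visits forms a subtree $F$ of length at most $\eta W/4$. Root $F$ at its highest node $u$. Its depth is at most $h$. Since $u\in S'$, the pair $(A,u)$ has $b\ge\eta W/2$. The price of $F$ is therefore at most

$$(n-1)+2n\cdot\frac{\eta W/4}{\eta W/2}<2n.$$

Now apply (3.2) and Lemma 3.1. ∎

### 3.2 Costs of Bounded Dimension

**Theorem 3.1.** *Fix an integer $d\ge1$ and $\varepsilon>0$, and let $h=\lceil3/\varepsilon\rceil$ and $\ell=2^{d+1}h$. On every instance, $\mathrm{LookAhead}(h,\ell)$ runs in polynomial time and returns a feasible set $Q$ such that*

$$r(Q)\ \ge\ \frac{r(S)}{18\,C_d\,h\,4^h\,|S|^{1-1/d+\varepsilon}}$$

*for every nonempty feasible $S$ of dimension at most $d$. In particular, it is an $O(n^{1-1/d+\varepsilon})$-approximation on instances of dimension at most $d$.*

*Proof.* Let $k=|S|$. The output of Grow contains its root, so we may assume $k\ge2$ and $r(S)>0$. We verify the conditions of Lemma 3.2 with

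$$\eta=k^{-1/h},\qquad \lambda=C_d\,h\,k^{1-1/d+1/h}.$$

For condition 1, draw $\ell$ users independently from $\mu$. A given crowded thread misses all of them with probability less than $\eta^\ell=k^{-2^{d+1}}$. This event depends only on the thread's participants in $S$. By Fact 2.2 and a union bound, some outcome $A$ meets every crowded thread.

For condition 2, a star suffices if $W=0$. Otherwise define

$$\Delta(u,v)=\bar w\big(X\cap(N^-(u)\,\triangle\,N^-(v))\big),\qquad \delta_i=Wk^{-i/(dh)}.$$

For $u,v\in S$ we have $\rho_A(u,v)\le\Delta(u,v)\le\delta_0$.

Let $P_0$ consist of one user of $S'$. For $1\le i<h$, extend $P_{i-1}$ to a maximal set $P_i\subseteq S'$ whose pairwise $\Delta$-distances exceed $\delta_i$. Put $P_h=S'$. Fact 2.1, applied to the measure $\bar w/W$ on $X$, gives $|P_i|\le C_dk^{i/h}$. This bound also holds trivially for $i=h$.

Each $v\in P_i\setminus P_{i-1}$ lies within distance $\delta_{i-1}$ of some member of $P_{i-1}$, which we make its parent. The resulting tree has depth at most $h$ and length at most

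$$\sum_{i=1}^hC_dk^{i/h}\delta_{i-1}
=C_dW\sum_{i=1}^hk^{(i/h)(1-1/d)+1/(dh)}\le\lambda W.$$

Lemma 3.2 now gives the ratio $18C_dh4^hk^{1-1/d+3/h}$. ∎

### 3.3 Sparse Cost Graphs

For a positive integer $C$, call the cost graph *$C$-sparse* if every nonempty subgraph $H$ has two properties:

* $H$ has a vertex of degree at most $C$.
* If $H$ has $s$ threads, its users have at most $Cs$ distinct nonempty neighborhoods in $H$.

Every class of bounded expansion, and hence every class excluding a fixed minor, is $C$-sparse for some constant $C$ [10]. The example in [8] on which the ordinary greedy algorithm has ratio $\Omega(n)$ has a planar cost graph.

**Theorem 3.2.** *If the cost graph is $C$-sparse, then $\mathrm{LookAhead}(C+1,8C)$ is a $72(C^2+C)4^{C+1}$-approximation.*

*Proof.* Let $S$ be optimal, with $r(S)>0$. We apply Lemma 3.2 with $\eta=1/2$ and $\lambda=C^2+C$. Repeatedly remove a vertex of degree at most $C$ and let it *own* its remaining edges. Every edge then has one owner, and every vertex owns at most $C$ edges.

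The participants of a crowded thread $t$ have share greater than $1/2$. One possibility is that those who own their edge to $t$ have share greater than $1/4$. There are at most $4C$ such threads, and we put one participant of each into $A$. Otherwise $t$ owns an edge to a user of share greater than $1/(4C)$. There are at most $4C$ such users, and we put them all into $A$. This gives condition 1.

For condition 2, order $X$ by decreasing weight, breaking ties in a fixed way. For $u\in S'$, let $\Lambda(u)$ list, in this order, the threads of $X$ to which $u$ owns an edge. Order $S'$ arbitrarily and make its first user the root. For every other $u$, let $K(u)$ be the longest prefix of $\Lambda(u)$ that is also a prefix of an earlier user's list. The parent of $u$ is the earliest user whose list begins with $K(u)$. If this parent $p$ is not the root, then $|K(p)|<|K(u)|$. The depth is therefore at most $C+1$.

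Edges of the cost graph that are owned by threads contribute at most $CW$ to the length of the tree. The only other contributions come from users with $K(u)\ne\Lambda(u)$. For such a user, let $K^+(u)$ be the prefix that is one thread longer, and let $t_u$ be its last thread. The threads of $\Lambda(u)\setminus K(u)$ weigh at most $C\bar w(t_u)$ in total.

The sets $K^+(u)$ are distinct, because $u$ is the first user whose list begins with $K^+(u)$. Consider the subgraph in which each such $u$ keeps only its edges to $K^+(u)$. Restricting it to threads heavier than $z$ and using sparsity gives

$$|\{u:\bar w(t_u)>z\}|\le C\,|\{t\in X:\bar w(t)>z\}|.$$

Integrating over $z\ge0$ yields $\sum_u\bar w(t_u)\le CW$. The length of the tree is thus at most $(C^2+C)W$. ∎

## 4 The Exponent Cannot Be Improved

We say that NP has *randomized subexponential-time algorithms* if $\mathrm{NP}\subseteq\bigcap_{\delta>0}\mathrm{BPTIME}(2^{N^\delta})$, where $N$ is the input length.

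### 4.1 Two Constant Gaps

A *base instance* consists of a set $V$, a number $b$, and a list of *constraints*. Each constraint $e$ has at most $L$ *options*, which are subsets of $V$. For $x\in[0,1]^V$, put

$$Y_e(x)=\sum_{O\text{ option of }e}\ \prod_{v\in O}x_v.$$

Fix constants $0<\sigma<a\le1$ and $0<\theta\le1$.

* The instance is *good* if some subset of $V$ of size at most $b$ contains an option of at least an $a$ fraction of the constraints.
* It is *bad* if $\mathbb E_e[Y_e(x)^\theta]\le\sigma$ whenever $\sum_vx_v\le b$, where $e$ is a uniformly random constraint.

**Fact 4.1** (Khot and Saket [14], with their $\tau=1/2$). *Fix $\gamma>0$. Unless $\mathrm{NP}\subseteq\bigcap_{\delta>0}\mathrm{DTIME}(2^{N^\delta})$, no polynomial-time algorithm, given a constant $\beta>0$ and a bipartite graph with sides $P,V$, distinguishes the following cases.*

* *Yes: some $Z\subseteq V$ with $|Z|\ge\beta|V|$ has $|N(Z)|\le\gamma|P|$.*
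* *No: every $Z\subseteq V$ with $|Z|\ge\beta|V|/2$ has $|N(Z)|\ge(1-\gamma)|P|$.*

Their proof is a subexponential-time reduction, so it also applies to randomized algorithms, with BPTIME in place of DTIME.

**Lemma 4.1.** *Let $L=1$, $\theta=1$, $a=1/2$, and fix any $0<\sigma<1/2$. Unless NP has randomized subexponential-time algorithms, good and bad instances cannot be distinguished in randomized polynomial time.*

*Proof.* Use Fact 4.1 with $\gamma=\sigma/2$. We may assume $e^{-\beta|V|/8}\le\gamma$, since otherwise exhaustive search takes polynomial time. Each $p\in P$ becomes a constraint with the single option $N(p)$, and $b=(1-\beta)|V|$. In the Yes case, $V\setminus Z$ shows that the instance is good.

In the No case, suppose $\sum_vx_v\le b$. Put each $v$ into a random set $Z$ independently with probability $1-x_v$. Then $\mathbb E_eY_e(x)$ is the expected fraction of $P$ outside $N(Z)$. Since $\mathbb E|Z|\ge\beta|V|$, a Chernoff bound gives

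$$\mathbb E_eY_e(x)\le\gamma+\Pr\big[|Z|<\beta|V|/2\big]\le\gamma+e^{-\beta|V|/8}\le\sigma.\qquad∎$$

**Lemma 4.2.** *Let $L=7$, $\theta=1/4$, $a=1$. For some constant $\sigma<1$, distinguishing good from bad instances is NP-hard.*

*Proof.* Consider 3CNF formulas in which each clause has three distinct variables and each variable occurs in exactly five clauses. For some $\gamma>0$, it is NP-hard to distinguish satisfiable formulas from those in which at most a $1-\gamma$ fraction of the clauses can be satisfied [9].

Let $V$ be the set of literals and $b$ the number of variables. Each clause is a constraint whose options are its seven satisfying assignments, written as sets of three literals. A satisfiable formula gives a good instance.

In the other case, suppose $\sum_vx_v\le b$. For each variable $y$ put $s_y=x_y+x_{\bar y}$. Set $y$ true independently with probability $x_y/s_y$, or arbitrarily if $s_y=0$. Let $q_e$ be the probability that clause $e$, on variables $y_1,y_2,y_3$, is satisfied. Then

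$$Y_e(x)^{1/4}=(s_{y_1}s_{y_2}s_{y_3}q_e)^{1/4}\le\frac{s_{y_1}+s_{y_2}+s_{y_3}+q_e}{4}.$$

All variables occur equally often, the average of $s_y$ is at most 1, and $\mathbb E_eq_e\le1-\gamma$. So the instance is bad with $\sigma=1-\gamma/4$. ∎

### 4.2 A Product with Small Overlaps

From a base instance and positive integers $M,g,m$, we build a random instance of BMOC with unit weights.

* The unimportant threads are $V\times[M]$, and the budget is $bM$.
* There are $m$ important threads. Each one independently draws $g$ independent uniform constraints $e_1,\dots,e_g$.
* For each important thread and each choice of options $O_1,\dots,O_g$ of its constraints, we create one user who participates in that thread.
* For each $i\le g$ and $v\in O_i$, this user draws a fresh uniform $j\in[M]$ and participates in $(v,j)$.

Two users *clash* if they share at least $d$ unimportant threads.

**Lemma 4.3.** *(i) If the base instance is bad and $m\sigma^g\le M$, then $OPT<6M|V|$ with probability at least $1-2^{-M}$.*

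*(ii) Conditioned on all the drawn constraints, any two given users clash with probability at most $(g^2|V|/M)^d$.*

*Proof.* (i) Fix $X\subseteq V\times[M]$ with $|X|\le bM$. Let $x_v$ be the fraction of the copies of $v$ that lie in $X$, so $\sum_vx_v\le b$. Say that $X$ *reaches* an important thread if one of its users has all its unimportant threads in $X$. Given $e_1,\dots,e_g$, this happens with probability at most

$$\min\Big\{1,\prod_iY_{e_i}(x)\Big\}\le\prod_iY_{e_i}(x)^\theta.$$

So $X$ reaches the important threads independently, each with probability at most $\sigma^g$. The expected number reached is at most $M$. By a Chernoff bound, $X$ reaches at least $6M|V|$ of them with probability at most $2^{-6M|V|}$. Take a union bound over the at most $2^{M|V|}$ sets $X$. The claim follows because a feasible set $S$ earns only threads reached by $N^-(S)$.

(ii) Fix the at most $g|V|$ unimportant threads of the first user. Each can be produced by at most $g$ draws of the second user, with probability $1/M$ per draw. The expected number of draws landing in this set is thus at most $z=g^2|V|/M$. The draws are independent, so some $d$ of them land there with probability at most $z^d$. ∎

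**Theorem 4.1.** *Fix an integer $d\ge2$ and $\varepsilon>0$. The following hold for randomized polynomial-time algorithms and instances with unit weights.*

*(a) Unless NP has randomized subexponential-time algorithms, BMOC has no $O(n^{1-1/d-\varepsilon})$-approximation on instances of dimension at most $d$. This holds even if $r(S)=|S|$ and any two users share fewer than $d$ unimportant threads.*

*(b) There is an absolute constant $\kappa_0>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, BMOC has no $O(n^{\kappa_0})$-approximation, even if any two users share at most one unimportant thread.*

*(c) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm comes, on every instance, within a factor $O(|S|^{1-1/d-\varepsilon})$ of every nonempty feasible set $S$ of dimension at most $d$.*

*Proof.* For (a) and (b), put

$$\kappa=\frac{\log(a/\sigma)}{\log(L/\sigma)}.$$

We show that, for $0<\varepsilon<\kappa(1-1/d)$, an $O(n^{\kappa(1-1/d)-\varepsilon})$-approximation on instances without clashes distinguishes good from bad base instances.

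Let $s\ge|V|$ be the size of the base instance, which we may assume is large. Set

$$M=s^{\lceil2(d+1)/\varepsilon\rceil},\qquad
g=\left\lceil\frac{(d-1)\log M}{\log(L/\sigma)}\right\rceil,\qquad
n_0=\frac1{100}\left(\frac{M}{g^2|V|}\right)^d,\qquad
m=\left\lfloor\frac{n_0}{L^g}\right\rfloor.$$

Then $g=O(\log M)$, $|V|^{d+1}\le M^{\varepsilon/2}$, and

$$M^{d-1}\le(L/\sigma)^g\le(L/\sigma)M^{d-1}.$$

In particular $m$ tends to infinity with $s$. Since $(a/\sigma)^g=(L/\sigma)^{\kappa g}$, we obtain

$$m\sigma^g\le M,\qquad ma^g=\Omega\left(\frac{M^{1+(d-1)\kappa}}{(g^2|V|)^d}\right).\tag{4.1}$$

Build the random instance, which has at most $n_0$ users, and delete every user involved in a clash. This takes polynomial time. The result has dimension at most $d$, by Section 2.1. If the base instance is bad, Lemma 4.3(i) gives $OPT<6M|V|$ with high probability.

Suppose the base instance is good, as witnessed by $Z\subseteq V$. With high probability, at least $ma^g/2$ important threads have an option inside $Z$ for each of their $g$ constraints. For each such thread select one corresponding user, before looking at the draws from $[M]$. The selected users form a feasible set, since their unimportant threads lie in $Z\times[M]$.

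By Lemma 4.3(ii), each selected user is deleted with probability at most $1/100$. By Markov's inequality, at least half survive with probability at least $0.98$. In that case $OPT\ge ma^g/4$.

By (4.1), the ratio between the two bounds on $OPT$ is

$$\Omega\left(\frac{M^{(d-1)\kappa}}{g^{2d}|V|^{d+1}}\right),$$

which is at least $M^{(d-1)\kappa-\varepsilon}$ for large $s$. Since $n\le M^d$, the assumed approximation ratio is $O(M^{(d-1)\kappa-d\varepsilon})$. This is smaller, so the algorithm distinguishes the two cases.

In Lemma 4.1, $\kappa$ tends to 1 as $\sigma$ tends to 0. Also $L=1$ there, so each user has a private important thread. This proves (a). Lemma 4.2 with $d=2$ proves (b), with $\kappa_0=\kappa/3$.

For (c), assume $\varepsilon<1-1/d$ and use Lemma 4.2. Keep the formulas for $M$ and $n_0$, but take

$$g=\left\lceil\frac{(d-1)\log M}{\log(1/\sigma)}\right\rceil,\qquad m=\lfloor n_0\rfloor,$$

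and delete no users. The instance has polynomial size because $7^g=M^{O(1)}$. Again $m\sigma^g\le M$, so in the bad case $OPT<6M|V|$ with high probability.

In the good case, select one user for each important thread as above, and discard those that clash with another selected user. With probability at least $0.98$, this leaves a feasible set $S$ of dimension at most $d$ with $r(S)=|S|\ge m/2$. The assumed algorithm would then obtain reward

$$\Omega(m^{1/d+\varepsilon})=\Omega\left(\Big(\frac{M}{g^2|V|}\Big)^{1+d\varepsilon}\right).$$

This exceeds $6M|V|$ for large $s$, so it again distinguishes the two cases. ∎

The graphs built for (a) and (b) have at most $M^d$ vertices and edges in total. Those two bounds therefore also hold when $n$ denotes the size of the whole user-thread graph.

Call a class of user-thread graphs *hereditary* if it is closed under renaming and deleting users and threads.

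**Corollary 4.1.** *Let $\mathcal G$ be a hereditary class. If $\mathcal G$ omits some graph, then BMOC with cost graph in $\mathcal G$ has a polynomial-time $O(n^\alpha)$-approximation for some $\alpha<1$. The converse holds unless NP has randomized subexponential-time algorithms.*

*Proof.* Suppose $\mathcal G$ omits a graph $H$ with $i$ users and $j$ threads. Any graph with $i+j$ shattered threads contains $H$ as an induced subgraph: use $j$ of them as the threads of $H$, and the other $i$ to choose distinct users with the required neighborhoods. So every member of $\mathcal G$ has dimension less than $i+j$, and Theorem 3.1 applies. If $\mathcal G$ omits nothing, apply Theorem 4.1(a) with $d>1/(1-\alpha)$. ∎

## 5 Open Problems and Further Analysis

Theorem 4.1(a) uses the subexponential-time assumption only through Lemma 4.1. An NP-hardness version of that lemma would give the same exponent under $\mathrm{NP}\not\subseteq\mathrm{BPP}$. It would also be useful to derandomize the product in Section 4.2.

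On the algorithmic side, we do not know whether the factor $n^\varepsilon$ in Theorem 3.1 can be removed for $d\ge2$. It arises both from limiting the depth of the tree and from making room in the budget. Finally, Lemma 3.2 does not mention dimension. It needs only that a few users meet the crowded threads and that subsets of a good solution have short, shallow spanning trees. Both properties can be examined on listserv data.
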